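# An adaptive algorithm with an exponent-independent approximation factor for maximizing modularity in dynamic scale-free networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Dinh, Nguyen, Alim and Thai gave an adaptive algorithm that approximates the maximum modularity of a dynamic power-law network with exponent $\gamma>2$ within a factor $\zeta(\gamma)/\zeta(\gamma-1)-\epsilon$. This factor vanishes as $\gamma$ approaches 2. We give a randomized adaptive algorithm whose factor is larger for every $\gamma>2$ and never falls below $2/7-\epsilon$. For fixed $\gamma>2$ and $\epsilon>0$, it handles each edge insertion or deletion in $O(\log^3 m)$ worst-case time, where $m$ is the number of edges. On every sufficiently large snapshot with a power-law degree sequence of exponent $\gamma$, it achieves with high probability the factor $\max\{2/7,\ 7q/(7q+3),\ q\}-\epsilon$, where $q=(2\zeta(\gamma)-1)/\zeta(\gamma-1)$. The factor $2/7-\epsilon$ also holds for large networks without isolated nodes that have bounded average degree and maximum degree $o(m)$. The constant hidden in the update time is very large, so the result is a theoretical one.

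**Keywords** Adaptive approximation algorithm · Community structure · Modularity · Scale-free networks · Semidefinite programming

## 1 Introduction

Modularity (Newman and Girvan 2004) is a standard objective for dividing a network into communities. The networks to which it is applied often have power-law degree distributions, and they change over time. One would therefore like to maintain a provably good community structure while spending little time on each change.

Dinh et al. (2013) obtained such a guarantee. For power-law networks with exponent $\gamma>2$, their algorithm A³CS maintains modularity at least $\rho_0(\gamma)-\epsilon$, where $\rho_0(\gamma)=\zeta(\gamma)/\zeta(\gamma-1)$. Since modularity is at most 1, this is also an approximation factor. However, $\rho_0(\gamma)=\Theta(\gamma-2)$ as $\gamma\to2$. Thus the guarantee is weak for heavy tails, even when the network has pronounced communities.

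In this paper we present RDR (Rebuild, Decorrelate, Round), a randomized adaptive algorithm without this decay. Put
$$q(\gamma)=\frac{2\zeta(\gamma)-1}{\zeta(\gamma-1)},\qquad \rho(\gamma)=\max\left\{\frac27,\ \frac{7q(\gamma)}{7q(\gamma)+3},\ q(\gamma)\right\}.\tag{1}$$
For fixed $\gamma>2$ and $\epsilon>0$, RDR has worst-case update time $O(\log^3m)$ and achieves the factor $\rho(\gamma)-\epsilon$ with high probability on all sufficiently large power-law snapshots (Theorem 1).

The main contribution is the term $2/7$. To our knowledge, it is the first adaptive approximation factor with polylogarithmic update time that is independent of $\gamma$. It rests on a near-linear-time construction of weakly correlated vector solutions, and on a rounding scheme in which a three-way division pays for the nonlinear losses of a two-way division.

**Related work.** On general networks, no constant factor can be achieved in polynomial time unless P = NP (Dinh et al. 2015). Static algorithms for scale-free networks go back to Dinh and Thai (2011). For sparse regular graphs, DasGupta and Desai (2013) obtained an approximation that loses a logarithm of the degree. Additive errors of $0.42084$ (Kawase et al. 2021) and $0.3790$ (García-Soriano and Miyauchi 2026) are achievable in polynomial time. Running the latter algorithm alongside A³CS gives the static factor
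$$\rho_1(\gamma)=\max\left\{\rho_0(\gamma),\ \frac{\rho_0(\gamma)}{\rho_0(\gamma)+0.379}\right\}$$
up to $\epsilon$. We show that $\rho(\gamma)>\rho_1(\gamma)$ for every $\gamma>2$.

Prokhorenkova et al. (2017) and Agdur et al. (2023) proved lower bounds on modularity that decay with the average degree. The term $q(\gamma)$ comes from adapting the spanning-tree argument of the former paper to disconnected networks. Practical dynamic methods maintain the output of heuristics such as Louvain and Leiden; see Lin et al. (2026).

We build on several known techniques. Periodic rebuilding of a stable objective was used for matchings by Gupta and Peng (2013). Our semidefinite solver follows Arora and Kale (2007) and Steurer (2010). Rounding solutions with small global correlation is due to Barak et al. (2011) and Raghavendra and Tan (2012), who obtain them from the Lasserre hierarchy. We use instead an energy argument in the spirit of Frieze and Kannan (1999). Gaussian thresholds with linearly scaled biases appear in Austrin et al. (2013), and preprocessing by tensor powers goes back to Krivine (1979). The three-sector rounding is that of Goemans and Williamson (2004); its constant $9/(8\pi)$ also appears in Khot and Naor (2009).

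**Organization.** Section 2 fixes the model. Section 3 describes the algorithm and bounds its running time. Section 4 proves the approximation factors, and Sect. 5 concludes.

## 2 Preliminaries

### 2.1 Network model

A network is a simple undirected graph $G=(V,E)$ with $n$ nodes, $m$ edges, degrees $k_i$ and maximum degree $k_{\max}$. Isolated nodes do not affect modularity, and we omit them from $V$. Let $p_i=k_i/2m$.

We write $\mathbb E_{\rm e}$ for the average over ordered adjacent pairs $(i,j)$, and $\mathbb E_{\rm p}$ for the average over pairs drawn independently from $p$. In both cases $i$ and $j$ have distribution $p$. We also write $a_+=\max\{a,0\}$.

Let $\mathrm{pf}(G)$ be $n$ minus the number of components of $G$ that are trees. This is the largest number of edges in a subgraph with at most one cycle per component, so one edge update changes it by at most 1. If $G$ has $n_1$ nodes of degree one, then
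$$\mathrm{pf}(G)\ge n-n_1/2,\tag{2}$$
because each tree component has at least two leaves.

### 2.2 Community structure and modularity

For a symmetric matrix $X$, let
$$B(X)=\mathbb E_{\rm e}X_{ij}-\mathbb E_{\rm p}X_{ij}.$$
A community structure $\mathcal C$ is a partition of the nodes. Its *modularity* is $Q(\mathcal C)=B(X)$, where $X_{ij}$ indicates whether $i$ and $j$ share a community. The maximum modularity is $Q_{\rm opt}\in[0,1]$.

When a function of matrices is applied to a family of vectors, it is applied to their Gram matrix. For unit vectors $v=(v_i)$ we have $B(v)\le1$, since $\mathbb E_{\rm p}\langle v_i,v_j\rangle\ge0$.

The following facts are known; see Dinh and Thai (2011) and McDiarmid and Skerman (2020), respectively.

**Lemma 1**

1. *Some $x\in\{\pm1\}^V$ satisfies $B(x)\ge Q_{\rm opt}$.*
2. *Inserting or deleting at most $r<m$ edges changes the modularity of any partition, and hence $Q_{\rm opt}$, by at most $3r/m$.*

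*Proof* Give independent uniform signs to the communities of an optimal structure. Then $B(x)$ has expectation $Q_{\rm opt}$. For the second claim, the uniform distribution on edges moves by at most $r/m$ in total variation. Therefore $p$ moves by at most $r/m$, and $p\times p$ by at most $2r/m$. ∎

### 2.3 Dynamic networks and adaptive approximation

A dynamic network is a sequence of snapshots $G^{(0)},G^{(1)},\dots$. We process the difference between consecutive snapshots as single edge insertions and deletions, in any order. A node enters with its first edge and leaves with its last. Nothing is assumed about the intermediate graphs, and updates may depend on the algorithm's earlier output.

An adaptive algorithm maintains a community structure, denoted $\mathcal C^{(t)}$ at time point $t$, and reports the community of any node in constant time. It achieves the *factor* $\rho$ at time point $t$ if $Q(\mathcal C^{(t)})\ge\rho\,Q^{(t)}_{\rm opt}$.

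Let $\phi$ and $\Phi$ be the standard normal density and distribution function. We charge unit cost for real arithmetic, square roots, evaluating $\Phi^{-1}$ and drawing a Gaussian. "With high probability" means with probability $1-O(m^{-10})$.

## 3 RDR: adaptive algorithm based on decorrelation

The algorithm has one parameter $\eta\in(0,1/10]$, on which all hidden constants may depend. We set
$$N=\lceil16/\eta^4\rceil,\qquad\beta=\eta^4/4.$$

### 3.1 Decorrelation principle

A *configuration* $v$ consists of unit vectors $v_i$, $i\in V$, and an additional unit vector $v_0$. Let $X$ be its Gram matrix and let $w_i=v_i-X_{0i}v_0$. Define
$$\mathrm{viol}(v)=\mathbb E_{\rm e}\big(|X_{0i}-X_{0j}|+X_{ij}-1\big)_+,\qquad \mathrm{cor}(v)=\mathbb E_{\rm p}\langle w_i,w_j\rangle^2 .$$
The first quantity measures the violation of a triangle inequality that all $\pm1$ values satisfy. The second measures the correlation between two random nodes.

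Modularity is a difference of two terms that may nearly cancel, so approximating each term within a constant factor is not enough. When $\mathrm{cor}(v)$ is small, a random pair of nodes is rounded almost independently. We can then compute the negative term almost exactly, and a one-sided estimate on the edges suffices.

### 3.2 Algorithm descriptions

RDR works in phases. During each phase it runs a static algorithm, BASE, in the background.

> **Algorithm 1. RDR**
> 1. Publish BASE$(G^{(0)})$.
> 2. **for** phase $s=0,1,\dots$ **do**
>    - Let $G_s$ be the current graph and $m_s$ its number of edges.
>    - Compute BASE$(G_s)$, spreading the work over the next $\ell_s=1+\lfloor\beta m_s\rfloor$ updates.
>    - Publish the result.

> **Algorithm 2. BASE$(G)$**
> 1. Run FOREST.
> 2. Run HYPERPLANES, repeating its rounding step $\lceil30\eta^{-1}\ln (2m)\rceil$ times.
> 3. Apply ROUND the same number of times to each configuration listed by DECORRELATE.
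> 4. Return the structure of largest modularity found.

**FOREST.** The *volume* of a node set is the sum of its degrees. Let $b=\sqrt{k_{\max}m}$. Each component of volume at most $b$ becomes a community. In every other component, take a rooted spanning tree and visit children before parents. If the remaining subtree of the visited node $i$ has volume above $b$, remove this subtree and turn $\{i\}$ and each remaining child subtree into a community. Whatever is left at the root forms one more community.

**Lemma 2** *FOREST takes $O(m)$ time and gives modularity at least $\mathrm{pf}(G)/m-5\sqrt{k_{\max}/m}$.*

*Proof* There are at most $2m/b$ large components. Hence their spanning trees and the small components together have at least $\mathrm{pf}(G)-2m/b$ edges. There are at most $2m/b$ removals, and each cuts at most $k_{\max}$ tree edges. So the positive term of $Q$ is at least $\mathrm{pf}(G)/m-4k_{\max}/b$. All communities have volume at most $b$, so the negative term is at most $b/2m$. ∎

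**SOLVE.** The other procedures need a semidefinite solver whose output takes boundedly many values. Let $\lambda$ be a positive probability vector on a set $U$ with $|U|\le2m+1$. Call a function $f$ of symmetric $U\times U$ matrices *$L$-tame* if it is the minimum of finitely many affine functions
$$f_z(X)=b_z+\sum_{i,j}F^z_{ij}X_{ij},$$
with each $F^z$ symmetric, and the following conditions hold.

- There is a symmetric matrix $\omega$ with $|F^z_{ij}|\le\omega_{ij}$ for all $z,i,j$, and $\sum_j\omega_{ij}\le L\lambda_i$ for all $i$.
- For a family of vectors taking $O(1)$ distinct values, one can find in $O(m)$ time a minimizing $z$, the number $b_z$, and a representation of $F^z$ that supports matrix-vector products in $O(m)$ time.

**Lemma 3** *For $L\ge1$ and $\delta\in(0,1]$ there is a finite set $\Omega$ of unit vectors, depending only on $L$ and $\delta$, with the following property. Given an $L$-tame $f$, one can compute $v:U\to\Omega$ in $O(m\log^3m)$ time such that, with high probability, $f(v)\ge f(X^*)-\delta$ for every positive semidefinite $X^*$ with unit diagonal.*

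*Proof* Put
$$C=\frac{2L^2}{\delta},\quad K=L+C,\quad \xi=\frac{\delta}{10+4L},\quad\theta=\frac{\xi}{K^2},\quad T=\Big\lceil\frac{\ln|U|}{\theta\xi}+\frac{10\ln m}{\xi}\Big\rceil .$$
Let $\Gamma$ be a $|U|\times D$ matrix of independent centered Gaussians of variance $1/D$. For unit row vectors $a,a'$, the error $Z=\langle a\Gamma,a'\Gamma\rangle-\langle a,a'\rangle$ is an average of $D$ independent centered variables with uniformly subexponential tails. We can therefore fix $D=D(L,\delta)$ so that $\mathbb E e^{2K|Z|}\le e^\xi$ for all $a,a'$. Let $\Omega$ be a $\xi$-net of the unit sphere in $\mathbb R^D$.

Write $W(X)=(\sqrt{\lambda_i\lambda_j}X_{ij})$. Round $l=1,\dots,T$ produces a symmetric matrix $H_l$ of operator norm at most $K$, as follows.

Let $S_l=\theta\sum_{r<l}H_r$ and $W_l=e^{S_l}/\operatorname{tr}e^{S_l}$. Since $\|S_l\|=O(\log m)$, a Taylor polynomial $M$ of $e^{S_l/2}$ of degree $O(\log m)$ makes $M^2/\operatorname{tr}M^2$ differ from $W_l$ by at most $\xi/K$ in trace norm. Draw a fresh $\Gamma$. Let $\tilde v_i$ be row $i$ of $M\Gamma$ divided by $\sqrt{\lambda_i}\,\|M\Gamma\|_F$, so that $\sum_i\lambda_i\|\tilde v_i\|^2=1$.

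Let $v^l_i\in\Omega$ be closest to the direction of $\tilde v_i$, chosen arbitrarily if $\tilde v_i=0$. Find $z$ with $f_z(v^l)=f(v^l)$, and define
$$g_l(X)=f_z(X)-C\sum_i\lambda_i\operatorname{sign}(\|\tilde v_i\|^2-1)\,(X_{ii}-1).$$
Then $g_l(X)=\text{const}+\langle H_l,W(X)\rangle$ for a symmetric $H_l$, and the row-sum condition gives $\|H_l\|\le K$.

The output is the $v^l$ with largest $f(v^l)$. A product with $S_l$ costs $O(m\log m)$, so a round costs $O(m\log^2m)$. This gives the time bound. Three estimates give the accuracy.

*Normalization.* Let $d=\sum_i\lambda_i\big|\|\tilde v_i\|^2-1\big|$. Then $(\sum_i\lambda_i\|\tilde v_i-v_i^l\|^2)^{1/2}\le\sqrt d+\xi$. The row-sum condition and Cauchy–Schwarz yield
$$g_l(\tilde v)\le f(v^l)+2L(\sqrt d+\xi)-Cd\le f(v^l)+2L\xi+L^2/C.\tag{3}$$

*Projection.* Let $a_i$ be row $i$ of $M$ divided by $\sqrt{\lambda_i}\,\|M\|_F$. Then $W(a)=M^2/\operatorname{tr}M^2$, and $\tilde v_i=a_i\Gamma/\sqrt\nu$ with $\nu=\sum_i\lambda_i\|a_i\Gamma\|^2$. Let $Z_{ij}$ be the error $Z$ for the directions of $a_i$ and $a_j$. Passing from $a$ to $a\Gamma$ and then to $\tilde v$ gives
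$$|g_l(\tilde v)-g_l(a)|\le e_l:=\sum_{i,j}\omega_{ij}\|a_i\|\|a_j\||Z_{ij}|+(C+K)\sum_i\lambda_i\|a_i\|^2|Z_{ii}|.$$
The coefficients of the $|Z_{ij}|$ are fixed before $\Gamma$ is drawn, and their sum is at most $2K$. By Jensen's inequality, the expectation of $e^{e_l}$ given the earlier rounds is at most $e^\xi$. Hence $\sum_le_l\le2\xi T$, except with probability at most $e^{-\xi T}\le m^{-10}$.

*Regret.* The Golden–Thompson inequality and $\theta K\le1$ give
$$\operatorname{tr}e^{S_{l+1}}\le\operatorname{tr}e^{S_l}\cdot\exp\big(\theta\langle H_l,W_l\rangle+\theta^2K^2\big).$$
Since $W(X^*)$ is positive semidefinite with trace 1, we have $\ln\operatorname{tr}e^{S_{T+1}}\ge\langle S_{T+1},W(X^*)\rangle$. Therefore
$$\frac1T\sum_l\langle H_l,W_l\rangle\ge\frac1T\sum_l\langle H_l,W(X^*)\rangle-2\xi .$$

Replacing $W_l$ by $W(a)$ costs at most $\xi$, and $g_l(X^*)\ge f(X^*)$. Together with (3) and the projection estimate, this gives
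$$\frac1T\sum_lf(v^l)\ge f(X^*)-(5+2L)\xi-L^2/C=f(X^*)-\delta.\qquad∎$$

**HYPERPLANES.** This procedure uses the hyperplane rounding studied by Dinh et al. (2015) and Kawase et al. (2021). It is needed only for the middle term of (1). The function
$$f(X)=\mathbb E_{\rm e}X_{ij}-\mathbb E_{\rm p}(X_{ij})_+$$
is 2-tame for $\lambda=p$. Indeed, on vectors with $O(1)$ values, the sign of $X_{ij}$ is constant on each of $O(1)$ blocks. Apply SOLVE with $\delta=\eta$, and divide the resulting vectors by three independent random hyperplanes through the origin.

**Lemma 4** *If SOLVE succeeds, this division has expected modularity at least $Q_{\rm opt}-3/7-\eta$.*

*Proof* Vectors with inner product $x$ stay together with probability $P(x)=(1-\arccos(x)/\pi)^3$. This function is increasing, and it is convex on $[0,1]$. Thus $P(x)\le1/8+x_+$.

We have $P(0.8)>0.5027$ and $1<P'(0.8)<1.007$. The tangent at $0.8$ gives $P(x)\ge x-0.303\ge1/8+x-3/7$ on $[0,1]$, and this bound is trivial for $x<0$. So the expected modularity is at least $f(v)-3/7$. Taking for $X^*$ the matrix of an optimal partition gives $f(v)\ge Q_{\rm opt}-\eta$. ∎

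**DECORRELATE.** For a scalar- or vector-valued function $u$ on $V$, write $\|u\|_p^2=\sum_ip_i\|u_i\|^2$. For a partition $\mathcal T$ of $V$, let $\Pi_{\mathcal T}$ replace a function by its $p$-weighted average on each cell. Given $y:V\to[-1,1]$ constant on cells, define
$$f_{\mathcal T,y}(v)=B(v)-2N\Big(\mathrm{viol}(v)+\|\Pi_{\mathcal T}v-y\,v_0\|_p^2\Big),$$
where $y\,v_0$ is the function $i\mapsto y_iv_0$.

This is a $20N$-tame function on $U=V\cup\{0\}$, with $\lambda_0=1/2$ and $\lambda_i=p_i/2$. To see this, note that the squared norm is linear in the Gram matrix, and that each pair in $-\mathrm{viol}$ contributes a minimum of three affine functions. The coefficient bounds sum to at most $(2+8N)p_i$ in row $i\in V$, and to at most $6N$ in row 0. A matrix-vector product needs one pass over the edges and the cells. In particular, the set $\Omega$ of Lemma 3 does not depend on $\mathcal T$.

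> **Algorithm 3. DECORRELATE**
> 1. Set $\mathcal T_0=\{V\}$.
> 2. **for** $j=0,\dots,N^2-1$ **do**
>    - Branch over all $y:V\to\{0,\pm\frac1{2N},\pm\frac2{2N},\dots,\pm1\}$ that are constant on the cells of $\mathcal T_j$.
>    - Let $v^{(j)}$ be the output of SOLVE on $f_{\mathcal T_j,y}$ with $\delta=1/(2N)$.
>    - Obtain $\mathcal T_{j+1}$ by splitting each cell according to the value of $v^{(j)}_i$.
> 3. For each branch and each $b\in\{0,N,\dots,N^2-N\}$, list the configuration $v_i=N^{-1/2}\bigoplus_{j=b}^{b+N-1}v_i^{(j)}$, $i\in V\cup\{0\}$.

Since $\mathcal T_j$ has at most $|\Omega|^j$ cells, the number of branches depends only on $\eta$.

**Lemma 5** *With high probability, some listed configuration satisfies*
$$B(v)\ge Q_{\rm opt}-1/N,\qquad\mathrm{viol}(v)\le1/N,\qquad\mathrm{cor}(v)\le16/N .$$

*Proof* With high probability all calls to SOLVE succeed, and we assume that they do. Take $x$ from Lemma 1. Write $\Pi_j=\Pi_{\mathcal T_j}$ and $x^{(j)}=\Pi_jx$. Follow a branch on which, at every step $j$, the function $y$ is within $1/(2N)$ of $x^{(j)}$ at every node.

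The one-dimensional configuration $v_0=1$, $v_i=x_i$ has no violation, so its objective value is at least $Q_{\rm opt}-1/(2N)$. Hence $f_{\mathcal T_j,y}(v^{(j)})\ge Q_{\rm opt}-1/N$. As $B(v^{(j)})\le1$, we obtain
$$B(v^{(j)})\ge Q_{\rm opt}-\frac1N,\qquad \mathrm{viol}(v^{(j)})\le\frac1N,\qquad\|\Pi_jv^{(j)}-x^{(j)}v_0^{(j)}\|_p\le\frac2{\sqrt N}.\tag{4}$$
The Gram matrix of a listed configuration is the average of those of its summands. Since $B$ is linear and $\mathrm{viol}$ is convex, the first two claims hold for every $b$.

The partitions are nested, so the increments $x^{(j+1)}-x^{(j)}$ are orthogonal and their squared norms sum to at most 1. Consequently, some $b$ satisfies $\|x^{(j)}-x^{(b)}\|_p^2\le1/N$ for all $b\le j<b+N$. For these $j$, write
$$v^{(j)}=x^{(b)}v_0^{(j)}+z^{(j)}+e^{(j)},\qquad z^{(j)}=v^{(j)}-\Pi_jv^{(j)} .$$
Then $\|z^{(j)}\|_p\le1$, and $\|e^{(j)}\|_p\le3/\sqrt N$ by (4). The function $v^{(j)}$ is constant on the cells of $\mathcal T_{j+1}$. Thus every coordinate of $z^{(j)}$ lies in the range of $\Pi_{j+1}-\Pi_j$, and these ranges are mutually orthogonal.

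Let $v$ be the configuration listed for this $b$, and let $a=\bigoplus_ja_j$ be orthogonal to $v_0$ with $\|a\|\le1$. Then
$$\langle a,w_i\rangle=\langle a,v_i-x_i^{(b)}v_0\rangle=\frac1{\sqrt N}\sum_j\langle a_j,z_i^{(j)}\rangle+\frac1{\sqrt N}\sum_j\langle a_j,e_i^{(j)}\rangle .$$
As a function of $i$, the first term has norm at most $1/\sqrt N$ by orthogonality. The second has norm at most $(3/N)\sum_j\|a_j\|\le3/\sqrt N$. So $\sum_ip_i\langle a,w_i\rangle^2\le16/N$. Taking $a=w_{i'}$ and averaging over $i'\sim p$ proves the last claim. ∎

**ROUND.** Define
$$\Lambda=\frac{144}{49}\Big(\frac27-\frac1{4\pi}\Big)\in(0.6057,\,0.6058).$$
Given a configuration, set
$$\mu_i=(1-\eta)\langle v_0,v_i\rangle,\qquad\sigma_i=\sqrt{1-\mu_i^2},\qquad u_i=(1-\eta)w_i/\sigma_i,$$
$$h_i=\Phi^{-1}\big(\tfrac12+\tfrac37\mu_i\big),\qquad I_i=2\phi(h_i),\qquad\kappa_i=\sqrt\Lambda\,\sigma_i/I_i .$$
We have $\sigma_i^2\ge\eta$ and $\|u_i\|<1$. Lemma 7 below shows that $\kappa_i\le1$.

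A *Gaussian field* for vectors $a_i$ of norm at most 1 is the family $g_i=\langle g,a_i\rangle+(1-\|a_i\|^2)^{1/2}g_i'$. Here $g$ is a standard Gaussian vector and the $g'_i$ are standard Gaussians, all independent. Each $g_i$ is standard, and distinct $g_i,g_j$ have correlation $\langle a_i,a_j\rangle$.

> **Algorithm 4. ROUND**
> 1. With probability $7/9$, make a *two-way division*. Draw a Gaussian field for the vectors $\kappa_i\big(\sqrt{7/8}\,u_i\oplus\sqrt{1/8}\,(u_i\otimes u_i)\big)$. Divide the nodes according to whether $g_i\le h_i$.
> 2. Otherwise, make a *three-way division*. Draw two independent Gaussian fields $(g_i)$ and $(\bar g_i)$ for the vectors $\sigma_iu_i\oplus|\mu_i|(u_i\otimes u_i)$. Divide the nodes according to which of three fixed $120^\circ$ sectors around the origin contains $(g_i,\bar g_i)$.

### 3.3 Time complexity

**Lemma 6** *BASE takes $O(m\log^3m)$ time. After the initial call to BASE, RDR takes $O(\log^3m)$ worst-case time per edge update and $O(1)$ time per query.*

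*Proof* BASE calls SOLVE a constant number of times. It also performs $O(\log m)$ roundings of vectors of constant dimension, each of which is carried out and evaluated in $O(m)$ time.

RDR keeps a private copy of the edge set in a balanced search tree, and it logs incoming updates. In phase $s$ it first applies the log of phase $s-1$ to this copy, which yields $G_s$, and then runs BASE. The $O(m_s\log^3m_s)$ work is divided among more than $\beta m_s$ updates, throughout which $m+1=\Theta(m_s+1)$.

Each node has two label slots carrying phase stamps. Queries read one slot while BASE writes the other, and publication switches a global index. A node without a current label is reported as a singleton. ∎

## 4 Adaptive approximation factor in scale-free networks

### 4.1 Quality of the rounding

We begin with the parameters of one node, omitting its index.

**Lemma 7** *For $|\mu|<1$ we have $\kappa\le1$, $|h|<3/2$ and $I\,(|h|+|h|^3/3)\le\frac67|\mu|$. Moreover, $(dh/d\operatorname{artanh}\mu)^2<1.213$.*

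*Proof* Put $y=\frac67\mu=2\Phi(h)-1$. Then $dh/dy=1/I$ and $dI/dy=-h$, so $d^2(I^2)/dy^2=2h^2-2$. Since $|y|\le\sqrt{2/\pi}\,|h|$, this is at least $\pi y^2-2$. Integrating twice from 0 gives $I^2\ge2/\pi-y^2+\pi y^4/12$. Thus
$$I^2-\Lambda\sigma^2\ge\Big(\frac2\pi-\Lambda\Big)-\Big(1-\frac{49}{36}\Lambda\Big)y^2+\frac\pi{12}y^4 .$$
This quadratic in $y^2$ is positive, because $(1-\frac{49}{36}\Lambda)^2<0.031<\frac\pi3(\frac2\pi-\Lambda)$. Hence $\kappa\le1$.

The second claim follows from $\Phi(3/2)>13/14$. The third follows from the series $2\Phi(h)-1=2\phi(h)(h+h^3/3+h^5/15+\cdots)$. Finally,
$$\frac{dh}{d\operatorname{artanh}\mu}=\frac{6\sigma^2}{7I}=\frac{6\sigma\kappa}{7\sqrt\Lambda},\qquad\frac{36}{49\Lambda}<1.213.\qquad∎$$

For the three-way division we use the following formula (Goemans and Williamson 2004; see also de Klerk et al. 2004). Two jointly Gaussian standard vectors in the plane, whose cross-covariance is $R\in[-1,1]$ times the identity, fall in the same one of the three sectors with probability
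$$P_3(R)=\frac13+\frac3{4\pi^2}\Big(\arccos^2(-R)-\arccos^2(R/2)\Big).$$

**Lemma 8** *For all $R\in[-1,1]$, we have $P_3(R)\ge\frac13+\frac9{8\pi}R$.*

*Proof* The function $F(x)=\arccos^2x=4\arcsin^2\sqrt{(1-x)/2}$ is a power series in $1-x$ with nonnegative coefficients. Hence $F''$ is nonincreasing, and so is
$$J(x)=\frac{F(x)-\pi^2/4+\pi x}{x^2}=\int_0^1(1-s)F''(sx)\,ds .$$
Now
$$P_3(R)-\frac13-\frac{9R}{8\pi}=\frac{3R^2}{4\pi^2}\Big(J(-R)-\frac14J(R/2)\Big).$$
We have $J(-R)\ge J(1)=\pi-\pi^2/4>0.67$, whereas $\frac14J(R/2)\le\frac14J(-1/2)=7\pi^2/36-\pi/2<0.35$. ∎

Next fix two distinct nodes $i,j$. We write the parameters of $i$ without an index and those of $j$ with a prime. Put
$$c=c_{ij}=\langle u_i,u_j\rangle,\qquad\bar\kappa=\kappa\kappa',\qquad\tau=|hh'|<9/4,\qquad R=\bar\kappa\,(7c+c^2)/8 .$$
Thus $R$ is their correlation in the two-way division. Call the pair *good* if
$$\mu\mu'+\sigma\sigma'c\le1-|\mu-\mu'|.\tag{5}$$

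The derivative of the bivariate normal distribution function with respect to the correlation equals the bivariate density (Plackett 1954). Hence the two-way division keeps the pair together with probability
$$\frac12+\frac{18}{49}\mu\mu'+\frac{II'}2\int_0^R\psi(z)\,dz,\tag{6}$$
where
$$\psi(z)=\frac1{\sqrt{1-z^2}}\exp\Big(\frac{2zhh'-z^2(h^2+h'^2)}{2(1-z^2)}\Big).$$
The next lemma bounds the loss caused by the nonlinearity of the integral.

**Lemma 9** *Every good pair satisfies*
$$\int_0^R(1-\psi(z))\,dz\le\bar\kappa\,c^2\,Y(\tau),\qquad\text{where }Y(\tau)=\frac18+\frac7{8\pi}\tau\Big(1+\frac\tau3\Big)^2 .$$

*Proof* We have $Y(\tau)\ge0.125+0.278\tau+0.185\tau^2$. This quadratic exceeds each of
$$\begin{aligned}Y_1&=0.05+0.383\tau+0.119\tau^2,&Y_2&=0.1+0.282\tau+0.088\tau^2,\\ Y_3&=0.084+0.383\tau,&Y_4&=0.014+0.5\tau,\end{aligned}$$
since all four differences have positive leading coefficient and negative discriminant.

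*Case 1: $c=-u\le0$.* Put $b=u(7-u)/8\le3/4$, so that $R=-\bar\kappa b$. As $h^2+h'^2\ge2\tau$, for $0\le y<1$ we have
$$\psi(-y)\le\bar\psi(y):=(1-y^2)^{-1/2}e^{\tau y/(1+y)} .$$
The function $\bar\psi-1$ is nonnegative and increasing. Therefore
$$\int_0^R(1-\psi)\le\int_0^{\bar\kappa b}(\bar\psi-1)\le\bar\kappa\int_0^b(\bar\psi-1).$$

For $y\le3/4$, the exponent $x=\tau y/(1+y)$ is at most $3\tau/7<1$. So $e^x-1\le x(1+0.72x)\le x(1+0.31\tau)$. In the same range, $(1+y)\sqrt{1-y^2}\ge1$. It follows that
$$\int_0^b(\bar\psi-1)\le(\arcsin b-b)+\tau(1+0.31\tau)\,b^2/2 .$$

The ratio $(\arcsin b-b)/b^3$ is increasing and is below $0.233$ at $b=3/4$. The function $u(7-u)^3$ is concave on $[0,1]$, so it lies below its tangent $108(1+u)$ at $u=1$. Thus
$$\arcsin b-b\le0.233\cdot\tfrac{108}{512}\,u^2(1+u)\le u^2(1+u)/20,$$
and
$$\int_0^R(1-\psi)\le\bar\kappa u^2\Big[\frac{1+u}{20}+\tau(1+0.31\tau)\frac{(7-u)^2}{128}\Big].$$
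The bracket is convex in $u$. It is at most $Y_1$ at $u=0$ and at most $Y_2$ at $u=1$.

*Case 2: $c>0$.* Here $0<R\le c<1$. Assume by symmetry that $\mu\ge\mu'$. Condition (5) reads $\sigma\sigma'c\le(1-\mu)(1+\mu')$, which is equivalent to
$$\operatorname{artanh}\mu-\operatorname{artanh}\mu'\le\ell:=\ln(1/c).$$
By Lemma 7 and $\sinh\ell\ge\ell+\ell^3/6\ge2\ell^2/\sqrt6$,
$$\frac{(h-h')^2}{1-c^2}\le\frac{1.213\,\ell^2}{2c\sinh\ell}\le\frac{1.213\sqrt6}{4c}\le\frac3{4c}.$$
Hence, for $0\le z\le c$,
$$\ln\psi(z)=-\frac12\ln(1-z^2)+\frac{zhh'}{1+z}-\frac{z^2(h-h')^2}{2(1-z^2)}\ge\frac{z^2}2-\tau z-\frac{3z^2}{8c}.$$
Using $1-\psi\le-\ln\psi$, we obtain
$$\int_0^R(1-\psi)\le\frac{\tau R^2}2+R^3\Big(\frac1{8c}-\frac16\Big).$$

The last term equals $\frac{343}{4096}\bar\kappa^3c^2(1+c/7)^3(1-4c/3)$. We have $(1+c/7)^3(1-4c/3)\le1-5c/6$. For $c\le3/4$ this follows from $(1+c/7)^3\le1+c/2$, and for $c>3/4$ the left side is negative. Therefore
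$$\int_0^R(1-\psi)\le\bar\kappa c^2\Big[\tau\frac{(7+c)^2}{128}+0.084\Big(1-\frac{5c}6\Big)\Big].$$
The bracket is convex in $c$. It is at most $Y_3$ at $c=0$ and at most $Y_4$ at $c=1$. ∎

Let $P_{ij}$ be the probability that ROUND puts $i$ and $j$ in the same community, and define
$$D_{ij}=P_{ij}-\frac{25}{54}-\frac27(1-\eta)^2\langle v_i,v_j\rangle\in[-1,1].$$
Here $\frac{25}{54}=\frac79\cdot\frac12+\frac29\cdot\frac13$. Note also that $(1-\eta)^2\langle v_i,v_j\rangle=\mu\mu'+\sigma\sigma'c$.

**Lemma 10** *For $i\ne j$ we have $D_{ij}\le2|c_{ij}|$. If the pair is good, then $D_{ij}\ge0$.*

*Proof* The correlations in the two divisions are $R$ and $R_3=\sigma\sigma'c+|\mu\mu'|c^2$. Both are at most $|c|$ in absolute value. If both were zero, $P_{ij}$ would equal $\frac{25}{54}+\frac27\mu\mu'$. By the Hermite expansion, functions of $r$-correlated standard Gaussian vectors have correlation at most $|r|$ in absolute value. Applying this to the indicators of the parts, and summing by Cauchy–Schwarz, gives $|P_{ij}-\frac{25}{54}-\frac27\mu\mu'|\le|c|$. The first claim follows.

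Now suppose that the pair is good. Lemma 9 and $\bar\kappa\le1$ give
$$\int_0^R\psi\ge\frac78\bar\kappa c-\frac7{8\pi}\tau\Big(1+\frac\tau3\Big)^2c^2 .$$
We have $II'\bar\kappa=\Lambda\sigma\sigma'$. Lemma 7 and $(1+h^2/3)(1+h'^2/3)\ge(1+\tau/3)^2$ give $II'\tau(1+\tau/3)^2\le\frac{36}{49}|\mu\mu'|$. By (6), the two-way division therefore contributes to $P_{ij}$ at least
$$\frac7{18}+\frac27\mu\mu'+\frac{49\Lambda}{144}\sigma\sigma'c-\frac1{4\pi}|\mu\mu'|c^2 .$$
By Lemma 8, the three-way division contributes at least
$$\frac2{27}+\frac1{4\pi}\sigma\sigma'c+\frac1{4\pi}|\mu\mu'|c^2 .$$
The terms in $c^2$ cancel, and $\frac{49\Lambda}{144}+\frac1{4\pi}=\frac27$. ∎

We can now state the guarantee of RDR under a condition on the maximum degree alone.

**Lemma 11** *If the current network $G$ has $k_{\max}\le\eta^4m/12$, then with high probability the published structure satisfies*
$$Q(\mathcal C)\ge\max\Big\{\frac27Q_{\rm opt},\ Q_{\rm opt}-\frac37,\ \frac{\mathrm{pf}(G)}m\Big\}-6\eta .$$

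*Proof* First consider BASE on a graph with $\max_ip_i\le\eta^4$. Take the configuration $v$ of Lemma 5, with Gram matrix $X$. The left side of (5) minus its right side equals
$$(1-\eta)\big(|X_{0i}-X_{0j}|+X_{ij}-1\big)-\eta\big(1+(1-\eta)X_{ij}\big).$$
The subtracted term is at least $\eta^2$. By Markov's inequality, the fraction of adjacent pairs that are not good is at most $\mathrm{viol}(v)/\eta^2\le\eta^2$.

Also $|c_{ij}|\le|\langle w_i,w_j\rangle|/\eta$, so $\mathbb E_{\rm p}|c_{ij}|\le\sqrt{\mathrm{cor}(v)}/\eta\le\eta$. The event $i=j$ has probability at most $\eta^4$ under $p\times p$. By Lemma 10, ROUND has expected modularity
$$\begin{aligned}\frac27(1-\eta)^2B(v)+\mathbb E_{\rm e}D_{ij}-\mathbb E_{\rm p}D_{ij}&\ge\frac27B(v)-\eta-\eta^2-2\eta-\eta^4\\&\ge\frac27Q_{\rm opt}-4\eta .\end{aligned}$$

A random variable in $[-1,1]$ is at least its mean minus $\eta$ with probability at least $\eta/3$. So with high probability the repetitions in BASE reach this level, both for ROUND and for HYPERPLANES. Together with Lemmas 2 and 4, this proves the stated bound for BASE on its own input, with $5\eta$ in place of $6\eta$.

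The published structure is BASE$(G_s)$ for a graph $G_s$ that is at most $r=\ell_s+\ell_{s+1}$ updates old. We have $r\le2+2\beta(m+r)$, and the hypothesis implies $m\ge3/\beta$. Hence $r\le3\beta m$. It follows that $G_s$ has at least $m/2$ edges and maximum degree at most $4\beta m$. Thus $\max_ip_i\le\eta^4$ holds in $G_s$, and the bound for BASE applies.

Passing from $G_s$ to $G$ changes $Q(\mathcal C)$ and $Q_{\rm opt}$ by at most $9\beta$ each, by Lemma 1. Moreover, $\mathrm{pf}(G_s)/m_s\ge\mathrm{pf}(G)/m-6\beta$. The additional loss is at most $18\beta\le\eta$. These last estimates hold for every possible update sequence, so the updates may depend on the published structures. ∎

### 4.2 Networks with power-law degree sequences

As in Dinh et al. (2013), we use the $P(\alpha,\gamma)$ degree sequences of Aiello et al. (2000): there are $\lfloor e^\alpha/k^\gamma\rfloor$ nodes of each degree $k\ge1$. The edges are otherwise arbitrary, and $\alpha$ may vary between snapshots.

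For $\gamma>2$, rounding down changes the degree sum by $O(e^{2\alpha/\gamma})=o(e^\alpha)$. Hence
$$n\sim\zeta(\gamma)e^\alpha,\qquad n_1\sim e^\alpha,\qquad2m\sim\zeta(\gamma-1)e^\alpha,\qquad k_{\max}\le e^{\alpha/\gamma}.\tag{7}$$

**Theorem 1** *Fix $\gamma>2$ and $\epsilon\in(0,1)$, and let $q(\gamma)$ and $\rho(\gamma)$ be as in (1). With $\eta=\epsilon q(\gamma)/14$, RDR takes $O_{\gamma,\epsilon}(m\log^3m)$ preprocessing time and $O_{\gamma,\epsilon}(\log^3m)$ worst-case time per edge update. At each time point $t$ at which the snapshot is sufficiently large and has a power-law degree sequence with exponent $\gamma$, with high probability*
$$Q(\mathcal C^{(t)})\ge(\rho(\gamma)-\epsilon)\,Q^{(t)}_{\rm opt}\ge\Big(\frac27-\epsilon\Big)Q^{(t)}_{\rm opt}\qquad\text{and}\qquad Q(\mathcal C^{(t)})\ge q(\gamma)-\epsilon .$$

*Proof* The time bounds are Lemma 6. Write $q=q(\gamma)$. By (2) and (7), $\mathrm{pf}(G^{(t)})/m\ge q-o(1)$ and $k_{\max}=o(m)$. For large snapshots, Lemma 2 gives $Q_{\rm opt}\ge q/2$, and Lemma 11 gives
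$$Q(\mathcal C^{(t)})\ge\max\Big\{\frac27Q_{\rm opt},\ Q_{\rm opt}-\frac37,\ q\Big\}-7\eta .$$
The maximum is at least $q\ge qQ_{\rm opt}$. It is also at least the convex combination
$$\frac{7q}{7q+3}\Big(Q_{\rm opt}-\frac37\Big)+\frac3{7q+3}\,q=\frac{7q}{7q+3}\,Q_{\rm opt}.$$
So it is at least $\rho(\gamma)Q_{\rm opt}$. Finally, $7\eta=\epsilon q/2\le\epsilon Q_{\rm opt}$. ∎

The factor $\rho(\gamma)$ strictly exceeds both $\rho_0(\gamma)$ and the static factor $\rho_1(\gamma)$ for every $\gamma>2$. Indeed, $q/\rho_0=2-1/\zeta(\gamma)>1$. For $\gamma\le3$, this ratio is above $1.16>(3/7)/0.379$, so $7q/(7q+3)>\rho_0/(\rho_0+0.379)$. For $\gamma\ge3$, log-convexity of $\zeta$ gives $\rho_0(\gamma)\ge\rho_0(3)>0.73$, so $\rho_1=\rho_0<q$. Table 1 lists some values.

**Table 1** Approximation factors, rounded down, with $\epsilon$ omitted

| $\gamma$ | 2.01 | 2.05 | 2.1 | 2.2 | 2.3 | 2.5 | 3 |
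|---|---|---|---|---|---|---|---|
| $\rho_0$ (A³CS, adaptive) | 0.016 | 0.077 | 0.147 | 0.266 | 0.364 | 0.513 | 0.730 |
| $\rho_1$ (static) | 0.041 | 0.170 | 0.280 | 0.412 | 0.490 | 0.575 | 0.730 |
| $\rho$ (RDR, adaptive) | 0.285 | 0.285 | 0.318 | 0.452 | 0.525 | 0.644 | 0.853 |

### 4.3 Relaxed power-law network models

Dinh et al. (2013) also consider networks with $m\le dn$ for a constant $d$ and $k_{\max}=o(m)$, for which they give the factor $1/(2d+2)$. Here too, the factor can be bounded below by an absolute constant.

**Theorem 2** *Fix $d\ge1/2$ and $\epsilon\in(0,1)$. With $\eta=\epsilon/(28d)$, RDR has worst-case update time $O_{d,\epsilon}(\log^3m)$. On each sufficiently large snapshot with $n$ non-isolated nodes, $m\le dn$ edges and $k_{\max}=o(m)$, it achieves with high probability the factor*
$$\max\Big\{\frac27,\ \frac7{7+6d},\ \frac1{2d}\Big\}-\epsilon .$$

*Proof* By (2), $\mathrm{pf}(G)/m\ge n/2m\ge1/(2d)$. The proof of Theorem 1 now applies with $q=1/(2d)$. ∎

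**Remarks.** A connected snapshot has $\mathrm{pf}(G)\ge n-1$, so for such snapshots $q(\gamma)$ can be replaced by $2\rho_0(\gamma)$ in Theorem 1. If polynomial time per snapshot is acceptable, the algorithm of García-Soriano and Miyauchi (2026) can replace HYPERPLANES. The middle term of (1) then improves to $q/(q+0.379)$.

## 5 Conclusion

For every fixed exponent $\gamma>2$, a $(2/7-\epsilon)$-approximation to the maximum modularity of a large dynamic power-law network can be maintained, with high probability, in polylogarithmic worst-case update time. The factor improves further when $\gamma$ is not close to 2.

These gains have a price compared with A³CS. The guarantee is probabilistic, many labels may change at the end of a phase, and the branching in DECORRELATE makes the constants impractical. We do not claim that $2/7$ is optimal. It remains open what the best exponent-independent factor is, and whether such a factor can be achieved with constant update time.

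## References

Agdur V, Kamčev N, Skerman F (2023) Universal lower bound for community structure of sparse graphs. arXiv:2307.07271

Aiello W, Chung F, Lu L (2000) A random graph model for massive graphs. In: STOC

Arora S, Kale S (2007) A combinatorial, primal-dual approach to semidefinite programs. In: STOC

Austrin P, Benabbas S, Georgiou K (2013) Better balance by being biased: a 0.8776-approximation for Max Bisection. In: SODA

Barak B, Raghavendra P, Steurer D (2011) Rounding semidefinite programming hierarchies via global correlation. In: FOCS

DasGupta B, Desai D (2013) On the complexity of Newman's community finding approach for biological and social networks. J Comput Syst Sci 79:50–67

de Klerk E, Pasechnik DV, Warners JP (2004) On approximate graph colouring and MAX-k-CUT algorithms based on the θ-function. J Comb Optim 8:267–294

Dinh TN, Li X, Thai MT (2015) Network clustering via maximizing modularity: approximation algorithms and theoretical limits. In: ICDM. arXiv:1602.01016

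Dinh TN, Nguyen NP, Alim MA, Thai MT (2013) A near-optimal adaptive algorithm for maximizing modularity in dynamic scale-free networks. J Comb Optim. doi:10.1007/s10878-013-9665-1

Dinh TN, Thai MT (2011) Finding community structure with performance guarantees in complex networks. arXiv:1108.4034

Frieze A, Kannan R (1999) Quick approximation to matrices and applications. Combinatorica 19:175–220

García-Soriano D, Miyauchi A (2026) Hermite brings a laptop: analyzing Frieze–Jerrum rounding yields improved approximations for clustering problems. arXiv:2609.35453

Goemans MX, Williamson DP (2004) Approximation algorithms for MAX-3-CUT and other problems via complex semidefinite programming. J Comput Syst Sci 68:442–470

Gupta M, Peng R (2013) Fully dynamic (1+ε)-approximate matchings. In: FOCS

Kawase Y, Matsui T, Miyauchi A (2021) Additive approximation algorithms for modularity maximization. J Comput Syst Sci. arXiv:1601.03316

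Khot S, Naor A (2009) Approximate kernel clustering. Mathematika 55:129–165

Krivine JL (1979) Constantes de Grothendieck et fonctions de type positif sur les sphères. Adv Math 31:16–30

Lin C, Xie Y, Fang Y, Hu Y, Hu Y, Chen C (2026) Maintaining Leiden communities in large dynamic graphs. arXiv:2601.08554

McDiarmid C, Skerman F (2020) Modularity of Erdős–Rényi random graphs. Random Struct Algorithms 57:211–243

Newman MEJ, Girvan M (2004) Finding and evaluating community structure in networks. Phys Rev E 69:026113

Plackett RL (1954) A reduction formula for normal multivariate integrals. Biometrika 41:351–360

Prokhorenkova LO, Prałat P, Raigorodskii A (2017) Modularity of complex networks models. arXiv:1701.03141

Raghavendra P, Tan N (2012) Approximating CSPs with global cardinality constraints using SDP hierarchies. In: SODA

Steurer D (2010) Fast SDP algorithms for constraint satisfaction problems. In: SODA
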